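# Moment stability of linear piecewise-deterministic Markov processes with many pooled sources of random events

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear dynamical systems whose state is reset by a family of random events, possibly alongside a second family with phase-type timing. A family is often modeled as Poisson because it pools many independent sources that each fire rarely. We ask whether this replacement preserves moment stability. The sources are identical renewal processes whose hazard rate is mildly regular and has a finite positive limit. For primitive systems (a generic positivity condition), we prove that the growth rate of the moments converges as the number of sources grows, and we give a variational formula for the limit. The limit generally differs from the Poisson growth rate. For gamma intervals of shape at most 3, it is found by optimizing one eigenvalue over one scalar. We also characterize the interval laws for which the Poisson model never underestimates the limit. A gamma law has this property exactly when its shape lies in $[1,3]$, and a sum of independent exponential steps exactly when there are at most three steps. Whenever the property fails, some planar system is mean-square stable with Poisson events and unstable with any sufficiently large number of sources. The results are illustrated on a self-activating gene.

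## I. INTRODUCTION

Linear systems that are reset at random times are among the few piecewise-deterministic Markov processes (PDMPs) whose moments can be computed exactly. Soltani and Singh [1] study such systems with two families of resets, one Poisson and one generally distributed. Their calculation absorbs the Poisson family into the continuous dynamics: resets $J_1$ at rate $h$ add $h(J_1-I)$ to the matrix governing the mean. A standard justification for a Poisson family is the Palm–Khintchine theorem, by which many independent slow renewal processes merge into a Poisson process on every bounded time window [2]. Stability, however, concerns unbounded windows. *If the first family is really a pool of many generally-distributed families, does the Poisson model decide stability correctly? If not, what replaces it?*

Exact stability conditions are known for one renewal family [3] and for regenerative switching [4]. The closest work is that of Antunes, Hespanha and Silvestre [5]. For a fixed number of independent renewal families, they show that mean exponential stability is equivalent to a spectral radius condition on an integral operator. The operator changes with the number of families, and the criterion does not describe the limit of many sources. In other fields, pooled spike trains are known to keep non-Poisson second-order statistics [6], [7], whereas pooled traffic is Poisson in the large deviations of small buffers [8]. These results do not treat products of noncommuting reset matrices.

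Here we determine the limiting growth rate of the moments for primitive systems, under a regularity assumption on the hazard rate. It depends on the system only through the Poisson growth rate as a function of event frequency, and it has a closed form for several common laws. We then give a necessary and sufficient condition for the Poisson model to be conservative. One might expect every source more regular than Poisson to qualify. This is true with two or three exponential steps between events, and false with four or more. We begin with the model, then state the results and apply them to gene expression. Proofs are in the Appendix.

## II. MODEL FORMULATION

We use the homogeneous part of the model in [1], with the Poisson family replaced by a pool. Expectations are written $\langle\cdot\rangle$.

1. **Continuous dynamics.** Between events, the state $\mathbf x\in\mathbb R^n$ obeys $\dot{\mathbf x}=A\mathbf x$.

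2. **Pooled resets.** There are $m$ independent stationary renewal processes, called sources. Their intervals are distributed as $mT$, where $T$ has density $f$, survival function $\bar F$ and mean $1/h$. The total event rate is therefore $h$. Each event resets $\mathbf x\mapsto J_1\mathbf x$. Throughout we assume:

   **(H)** The hazard rate $\eta=f/\bar F$ is piecewise continuous on $(0,\infty)$, satisfies $\eta(t)\le C(1+t^{\kappa-1})$ for some $\kappa\in(0,1]$, and tends to a limit $\beta\in(0,\infty)$ as $t\to\infty$.

   This covers all gamma laws and all finite sums or finite mixtures of exponentials.

3. **A second family of resets (optional).** These events are independent of the sources and have phase-type intervals, with subgenerator $S$, exit rates $s_j$ and entry probabilities $e_i$. As in [1], the new state may be random, with conditional second moment $J_2\mathbf x\mathbf x^\top J_2^\top+Q_2\mathbf x\mathbf x^\top Q_2^\top$.

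Let $X_i(t)$ be the expectation of $\mathbf x\mathbf x^\top\mathbf 1\{\text{phase}=i\}$ given the pooled event times. Then $X=(X_i)$ obeys $\dot X=\mathcal AX$ between pooled events and $X\mapsto\mathcal JX$ at them, where $(\mathcal JX)_i=J_1X_iJ_1^\top$ and

$$
(\mathcal AX)_i=AX_i+X_iA^\top+\sum_jS_{ji}X_j+e_i\sum_js_j\big(J_2X_jJ_2^\top+Q_2X_jQ_2^\top\big).
$$

The maps $e^{t\mathcal A}$, $t\ge0$, and $\mathcal J$ preserve the cone of tuples of positive semidefinite matrices, and this is all the structure we need. We call a **system** any pair $(\mathcal A,\mathcal J)$ with this property for a closed, convex, pointed, finite-dimensional cone $\mathcal K$ with nonempty interior. The definition also covers the mean of a positive linear system.

A system is **primitive** if $\mathcal J\ne0$ and $e^{\mathcal A+\mathcal J}$ maps $\mathcal K\setminus\{0\}$ into the interior of $\mathcal K$. The model above is primitive for generic matrices, provided every phase can be visited (Appendix A).

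Let $\Phi_m(t)$ be the random linear map $X(0)\mapsto X(t)$. The **growth rate** of the moments is

$$
\lambda_m=\limsup_{t\to\infty}\frac1t\log\|\langle\Phi_m(t)\rangle\|,
$$

and the moments are exponentially stable exactly when $\lambda_m<0$. If the pool is replaced by Poisson events of rate $u$, the growth rate is

$$
\Lambda(u)=\alpha\big(\mathcal A+u(\mathcal J-I)\big),
$$

where $\alpha$ denotes the largest real part of an eigenvalue. The Poisson model thus predicts $\Lambda(h)$.

## III. DERIVING THE GROWTH RATE OF MOMENTS

### A. The limit of many sources

For $r\ge0$ define

$$
g(r)=\inf_{u>0}\Big\{\Lambda(u)+r\log\frac ru-r+u\Big\}.\tag{1}
$$

Let $\mathsf P_t$ be the law on $[0,t]$ of one stationary renewal process with interval density $f$. Set

$$
V(t)=\sup_{\mathsf Q}\Big\{\int_0^tg(r_{\mathsf Q}(s))\,ds-H(\mathsf Q\,|\,\mathsf P_t)\Big\}.\tag{2}
$$

Here $H$ is relative entropy, and $\mathsf Q$ ranges over laws of point processes on $[0,t]$ whose mean measure has a bounded density $r_{\mathsf Q}$.

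**Theorem 1.** *Suppose that (H) holds and the system is primitive. Then both limits below exist, are finite, and agree:*

$$
\lambda_\infty\equiv\lim_{m\to\infty}\lambda_m=\lim_{t\to\infty}\frac{V(t)}t .
$$

*In particular, for given $f$, the limit depends on the system only through the function $\Lambda$.*

The idea is to use windows that are long for the state and short for a source. Given the number of events in such a window, their positions are nearly uniform, and the moments grow at rate $g(r)$ when the observed frequency is $r$. The entropy term is the cost of making the sources produce a given frequency profile. This cost remembers $f$ however large $m$ is. The proof is in Appendices A and B.

### B. Closed-form growth rates

Let $L(z)=\langle e^{-zT}\rangle$, and let $\theta(\varphi)$ solve $\varphi L(\theta)=1$. For the laws in the next theorem, $\theta$ is defined for every $\varphi>0$. Evaluating the tangent line of $\theta$ at the map $\mathcal J$ gives

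$$
\Theta(\varphi)=\alpha\Big(\mathcal A+\theta(\varphi)I+\theta'(\varphi)(\mathcal J-\varphi I)\Big).
$$

Since $\theta(1)=0$ and $\theta'(1)=h$, the Poisson prediction is $\Theta(1)$.

**Theorem 2.** *Suppose that the system is primitive.*

*(a) If $T$ is gamma with shape $1\le k\le3$, or a sum of at most three independent exponentials with arbitrary rates, then $\lambda_\infty=\min_{\varphi>0}\Theta(\varphi)$.*

*(b) If $T$ is gamma with shape $0<k\le1$, or a finite mixture of exponentials, then $\lambda_\infty=\sup_{\varphi>0}\Theta(\varphi)$.*

For gamma intervals, $\theta(\varphi)=kh(\varphi^{1/k}-1)$. Hence, for $1\le k\le3$,

$$
\lambda_\infty=\min_{v>0}\Big\{\alpha\big(\mathcal A+hv^{1-k}\mathcal J\big)+(k-1)hv-kh\Big\},\tag{3}
$$

and for $k<1$ the minimum becomes a supremum. The matrix in (3) is no larger than that of the Poisson model. The proof (Appendix C) shows that, for these laws, a time-varying frequency cannot improve on a constant one in the long-time limit of (2).

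### C. When the Poisson model is conservative

Call the Poisson model **conservative for $f$** if $\limsup_m\lambda_m\le\Lambda(h)$ for every system, primitive or not. In that case $\Lambda(h)<0$ guarantees stability for all large $m$. For a bounded measurable function $\varphi\ge0$ on $[0,t]$, let

$$
G_t(\varphi)=\Big\langle\prod_i\varphi(t_i)\Big\rangle,
$$

where the product runs over the events of a process with law $\mathsf P_t$.

**Theorem 3.** *Under (H), the Poisson model is conservative for $f$ if and only if*

$$
G_t(\varphi)\le\exp\Big(h\int_0^t(\varphi(s)-1)\,ds\Big)\quad\text{for all }t\text{ and all such }\varphi.\tag{4}
$$

*If (4) fails, there is a primitive model with $n=2$ and no second family whose second moments satisfy $\Lambda(h)<0<\lambda_\infty$.*

The right side of (4) is the value of $G_t$ for a Poisson process.

**Corollary 1.** *For gamma intervals, the Poisson model is conservative if and only if $1\le k\le3$. For a sum of independent exponentials, it is conservative if and only if there are at most three summands. Under (H), it is never conservative if $\beta<h$, or if $f(t)=o(t^2)$ as $t\to0$.*

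In terms of the squared coefficient of variation, the safe gamma range is $1/3\le CV_T^2\le1$. Any refractory period, however short, makes the Poisson model unsafe for some system. The range of Theorem 2(a) is also sharp: the right side of (3) is at most $\Lambda(h)$, so for each $k>3$ the formula fails for some system.

The counterexample (Appendix D) has two weakly coupled coordinates. One is amplified by events, and the other grows in their absence. Rare histories in which the sources fire in step let the state use each coordinate in turn.

## IV. MODELING A SELF-ACTIVATING GENE WITH MANY COPIES

### A. Protein bursts and cell division

In the example of [1], a protein decays at rate $\gamma$, is made in bursts, and is halved at cell division. Suppose that bursts come from $m$ independent gene copies and grow with the protein level, so that $J_1>1$. Let the cell-cycle time $T_s$ be phase-type, and put $D=2\gamma-\theta_2$, where $\langle e^{-\theta_2T_s}\rangle=4$.

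Scalar resets commute, so the classical growth rate of renewal counts [9] applies to each source separately. For every $m$, the second moment has

$$
\lambda_m=\theta(J_1^2)-D,\qquad\text{whereas}\qquad\Lambda(h)=h(J_1^2-1)-D.
$$

These agree for all $J_1>1$ only if $L(z)=h/(h+z)$. Thus the Poisson model is exact for all systems only when the sources are themselves Poisson.

### B. Feedback through mRNA

Now let the mRNA and protein levels obey

$$
\dot x_1=-\gamma x_1,\qquad\dot x_2=k_px_1-\gamma x_2,
$$

with bursts $x_1\mapsto x_1+\zeta x_2$, positive constants $k_p,\zeta$, and no division events. The mean forms a primitive system on $\mathbb R_+^2$, with $\Lambda(u)=\sqrt{k_p\zeta u}-\gamma$. If each copy passes through two equal exponential steps between bursts, (3) gives

$$
\lambda_\infty=\min_{u>0}\Big\{\sqrt{k_p\zeta u}+\frac{(u-h)^2}{u}\Big\}-\gamma .
$$

Take $h=1$ and $\gamma=7/2$. At $k_p\zeta=18$ the minimum is zero and is attained at $u=1/2$. For one copy, the threshold follows from $\det(I-J_1\langle e^{AT}\rangle)=0$ and equals $(1-L(\gamma))^2/|L'(\gamma)|$.

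| Burst timing | Critical feedback $k_p\zeta$ |
|---|---|
| Poisson | $12.25$ |
| One copy | $11025/704\approx15.66$ |
| Many copies | $18$ |

The limit of many copies is farther from the Poisson prediction than a single copy is.

## V. CONCLUSION

We have determined the limiting moment growth rate of a primitive linear PDMP driven by many slow renewal sources satisfying (H). The Poisson matrix contains all the information needed about the system, but it must be evaluated at frequencies other than the true one. Using it only at the true frequency is safe for all systems exactly under condition (4).

For gamma shapes above 3 we have the variational formula but no closed form. We also have no rate of convergence in $m$. Sources with different reset maps, and second families that are not phase-type, remain to be treated.

## APPENDIX

The letters $C,c$ denote positive constants that may change from line to line. Fix an interior point $X_0$ of $\mathcal K$ and a linear functional $\operatorname{tr}$ that is positive on $\mathcal K\setminus\{0\}$. Write $M\succeq M'$ if $M-M'$ preserves $\mathcal K$.

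For $M\succeq0$, let $\|M\|$ and $\|M\|_-$ be the maximum and minimum of $\operatorname{tr}(MX)$ over $X\in\mathcal K$ with $\operatorname{tr}X=1$. The first is submultiplicative and comparable to $\operatorname{tr}(MX_0)$ and to any operator norm. The second is supermultiplicative. Put

$$
\rho(u)=\alpha(\mathcal A+u\mathcal J),\qquad g_0(r)=\inf_{u>0}\{\rho(u)-r\log u\},
$$

so that $g(r)=g_0(r)+r\log r-r$. Systems are primitive unless stated otherwise.

### A. Primitive systems with a prescribed number of events

We first justify genericity. Suppose there is no second family, and that $J_1\neq0$ and $AJ_1-J_1A$ generate all $n\times n$ matrices. If $y^\top e^{\mathcal A+\mathcal J}(xx^\top)y=0$, then by positivity and analyticity

$$
y^\top e^A\prod_i\big(e^{-t_iA}J_1e^{t_iA}\big)x=0
$$

for all finite lists $(t_i)$. Differentiating at zero gives $x=0$ or $y=0$, so the system is primitive. With a second family and invertible $J_2$, first move to any desired phase and then apply the same argument.

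Now expand $e^{\ell(\mathcal A+u\mathcal J)}=\sum_ju^jM_j(\ell)$. The map $j!\,\ell^{-j}M_j(\ell)\succeq0$ is the mean propagator over a window of length $\ell$ containing $j$ independent uniform events. Comparing coefficients gives

$$
M_{j+j'}(\ell+\ell')\succeq M_{j'}(\ell')M_j(\ell).\tag{5}
$$

The function $\rho$ is continuous and at most $C(1+u)$. Since $\rho(u)=\lim_\ell\ell^{-1}\log\sum_ju^j\operatorname{tr}(M_j(\ell)X_0)$, it is nondecreasing and convex in $\log u$. This is Kingman's argument [10].

By compactness, some partial sum $\sum_{i\le d}M_i(1)$, $d\ge1$, maps $\mathcal K\setminus\{0\}$ into the interior. Hence so does $e^{\mathcal A+u\mathcal J}$ for each $u>0$. The Krein–Rutman theorem [11] says that a compact operator with this property has its spectral radius as a simple eigenvalue, with strictly positive left and right eigenvectors. It follows that $\rho$ is smooth on $(0,\infty)$, that $\rho'>0$, and that $\|e^{\ell(\mathcal A+u\mathcal J)}\|\le C_ue^{\ell\rho(u)}$.

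Suppose a window contains $j$ uniform events and $i$ further events at fixed positions. The generating series is then a product of $i+1$ exponentials and $i$ factors $\mathcal J$. For every $u>0$, the mean propagator therefore has norm at most

$$
C_u^{\,i+1}\,j!\,(u\ell)^{-j}e^{\ell\rho(u)}.\tag{6}
$$

**Lemma 1.** *(a) If $\ell\to\infty$ and $j/\ell\to r>0$, then*

$$
\liminf\ell^{-1}\log\|j!\,\ell^{-j}M_j(\ell)\|_-\ge g(r).
$$

*(b) The function $g$ is finite and continuous on $[0,\infty)$, and $g(r)\le C(1+r)$. For each $\varepsilon>0$ there is $C_\varepsilon$ such that*

$$
g(r)\le g(r')+\varepsilon+C_\varepsilon(r-r')\qquad(0\le r'\le r).
$$

*Proof.* (a) First, $\|M_1(\ell)\|_->0$ for $\ell>0$. Otherwise some nonzero $X\in\mathcal K$ has $\mathcal Je^{s\mathcal A}X=0$ on an interval, hence for all $s$. Then $\mathcal J$ annihilates the interior point $e^{\mathcal A+\mathcal J}X=e^{\mathcal A}X$, which forces $\mathcal J=0$. By (5),

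$$
\|M_j(\ell)\|_-\ge\|M_1(\ell/j)\|_-^{\,j}\ge e^{-C\ell}\tag{7}
$$

whenever $j/\ell$ stays in a compact subset of $(0,\infty)$.

Let $\tilde g(r)$ be the lower limit of $\ell^{-1}\log\|M_j(\ell)\|_-$ as $\ell\to\infty$ and $j/\ell\to r$. By (5)–(7), $\tilde g$ is concave, finite, and at most $g_0$ on $(0,\infty)$. Moreover,

$$
\log\|M_j(\ell)\|_-\le\ell\,\tilde g(j/\ell)\qquad(j\ge1).
$$

To see this, fill a fraction $1-\varepsilon$ of a long window with copies of the given one, apply (7) to the remainder, and let $\varepsilon\to0$.

Fix $r>0$. Let $-\log u$ be the slope of a supporting line of $\tilde g$ at $r$, and put $B=\tilde g(r)+r\log u$. Then $u^j\|M_j(\ell)\|_-\le e^{B\ell}$ for $j\ge1$. Summing

$$
M_{j+d}(\ell+2)\succeq M_{d-i}(1)M_j(\ell)M_i(1)
$$

over $0\le i\le d$ gives $\|M_{j+d}(\ell+2)\|_-\ge c\|M_j(\ell)\|$. Thus $u^j\|M_j(\ell)\|\le Ce^{B\ell}$ for all $j$. Summing the series at $u'<u$ gives $\rho(u')\le B$, and so $\rho(u)\le B$. Hence $\tilde g(r)=g_0(r)$, and Stirling's formula proves (a).

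(b) The function $g_0$ is finite, concave and upper semicontinuous on $[0,\infty)$, so it is continuous. Taking $u=r$ in (1) gives the linear bound.

Finiteness of $g_0$ forces $u\rho'(u)\to\infty$. For $r\ge\rho'(1)$, the infimum in (1) is therefore attained at some $u\ge1$ with $u\rho'(u)=r$. Convexity in $\log u$ gives

$$
r/u=\rho'(u)\le\big(\rho(eu)-\rho(u)\big)/u\le C.
$$

The upper right derivative of $g$ at $r$ is at most $\log(r/u)$, so it is bounded above on $[\rho'(1),\infty)$. Uniform continuity on $[0,\rho'(1)]$ completes the proof. ∎

### B. Proof of Theorem 1

From now on, time is measured in units of $m$. Put $\Psi_m(t)=\Phi_m(mt)$, so that each source has law $\mathsf P=\mathsf P_t$. We first show, by the method of types [12], that for fixed $t$

$$
\lim_m\tfrac1m\log\|\langle\Psi_m(t)\rangle\|_-=\lim_m\tfrac1m\log\|\langle\Psi_m(t)\rangle\|=V(t).\tag{8}
$$

**Step 1: discretization.** Divide $[0,t]$ into dyadic cells of length $\delta$. A *pattern* $\pi$ is a set of cells, identified with the configurations that have exactly one event in each of those cells and no others.

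On configurations with $N\ge1$ events, $\mathsf P$ has the almost everywhere continuous density

$$
h\bar F(t_1)f(t_2-t_1)\cdots f(t_N-t_{N-1})\bar F(t-t_N).
$$

Define $\mathsf P^\delta\le\mathsf P$ by replacing this density by its infimum on each pattern, and by zero if two events share a cell. Keep $\mathsf P^\delta(\emptyset)=\mathsf P(\emptyset)>0$. Under $\mathsf P^\delta$, positions are independent and uniform given the pattern. The count $N$ has all exponential moments, so dominated convergence gives

$$
\int C^N\,d(\mathsf P-\mathsf P^\delta)\to0\quad(\delta\to0)\qquad\text{for every }C.\tag{9}
$$

For weights $q$ on patterns, let $r_q$ be the step function equal to $\delta^{-1}\sum_{\pi\ni I}q(\pi)$ on each cell $I$.

**Step 2: lower bound.** Let $q$ be a probability vector with $r_q>0$, supported on patterns of positive $\mathsf P^\delta$-mass. Replace $\mathsf P$ by $\mathsf P^\delta$, and keep only outcomes of one type, in which $mq(\pi)+O(1)$ sources have pattern $\pi$. Their total weight is $\exp(-mH_\delta(q)+o(m))$, where

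$$
H_\delta(q)=\sum_\pi q(\pi)\log\frac{q(\pi)}{\mathsf P^\delta(\pi)}.
$$

Given the patterns, the mean propagator factors over cells. Lemma 1(a), with $\ell=m\delta$, yields

$$
\liminf_m\tfrac1m\log\|\langle\Psi_m(t)\rangle\|_-\ge\int_0^tg(r_q)-H_\delta(q).
$$

The restriction $r_q>0$ is removed by giving small weights to the one-cell patterns and using continuity.

Now take $\mathsf Q$ as in (2), with finite entropy. We may assume that $d\mathsf Q/d\mathsf P$ is bounded: truncate it, move the lost mass to $\emptyset$, and use dominated convergence. For $\pi\ne\emptyset$ put $q(\pi)=\int_\pi(d\mathsf Q/d\mathsf P)\,d\mathsf P^\delta$, and give the remaining mass to $\emptyset$.

For $\pi\neq\emptyset$, the ratios $q(\pi)/\mathsf P^\delta(\pi)$ are averages of $d\mathsf Q/d\mathsf P$ over dyadic cubes. They converge boundedly almost everywhere, so $H_\delta(q)\to H(\mathsf Q|\mathsf P)$. Also, $r_q$ is at most the cell average of $r_{\mathsf Q}$, and $\int r_q\to\int r_{\mathsf Q}$. Thus $r_q\to r_{\mathsf Q}$ boundedly in $L^1$, which proves the lower bound in (8).

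**Step 3: upper bound.** Fix $\varepsilon\in(0,1)$ and $R>1$. Finitely many values of $u$ attain (1) within $\varepsilon$ for all $r\in[0,R]$.

Split each source law as $\mathsf P^\delta+(\mathsf P-\mathsf P^\delta)$, and call a source from the second part *exceptional*. Fix the paths of the exceptional sources and the patterns of the others. Let $q_*$ and $q(\pi)$ be the corresponding fractions of the $m$ sources, and put $r=r_q$ and $E=\{r>R\}$.

On cells outside $E$, use (6) with one of the chosen values of $u$. On cells in $E$, use the trivial bound $C^{1+i+j}e^{C\ell}$. Each exceptional event then costs at most a factor $C_R$ that does not depend on $\delta$. By (9), choose $\delta$ so that

$$
\mu\equiv\int C_R^N\,d(\mathsf P-\mathsf P^\delta)\le1/R.
$$

There are polynomially many types $(q,q_*)$. Hence $\limsup_m m^{-1}\log\|\langle\Psi_m(t)\rangle\|$ is at most the supremum of

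$$
\Gamma=\int_{E^c}(g(r)+\varepsilon)+C\int_E(1+r)-\mathcal H,\qquad\mathcal H=H_\delta(q)+q_*\log\frac{q_*}{\mu}.
$$

In the rest of this step, constants do not depend on $R$ or $\delta$. For any function $Y$ of the pattern, Jensen's inequality gives

$$
\sum_\pi q(\pi)Y(\pi)\le\mathcal H+\log\Big(1+\int e^Yd\mathsf P^\delta\Big).\tag{10}
$$

We need only consider types with $\Gamma\ge tg(h)$, because $V(t)\ge tg(h)$. We have $\Gamma\le C+C\int r-\mathcal H$ and $\int r=\sum qN$. Taking $Y$ to be a large multiple of $N$ in (10) therefore gives $\int r\le C$ and $\mathcal H\le C$.

It follows that $|E|\le C/R$. The set $\mathcal B$ of patterns meeting $E$ then has $\mathsf P^\delta(\mathcal B)\le h|E|\le C/R$. Apply (10) with $Y=aN\mathbf 1_{\mathcal B}$ and use Cauchy–Schwarz. Letting $R\to\infty$ and then $a\to\infty$ shows that $\sum_{\mathcal B}qN=o(1)$ as $R\to\infty$, uniformly over these types.

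Form a law $\mathsf Q$ by moving $q_*$ and the mass of $\mathcal B$ to $\emptyset$, with uniform positions in cells. Then $r_{\mathsf Q}\le r$, $r_{\mathsf Q}=0$ on $E$, and $\int(r-r_{\mathsf Q})=o(1)$. The log-sum inequality and $\mathsf P^\delta\le\mathsf P$ give

$$
H(\mathsf Q|\mathsf P)\le\mathcal H+\log\Big(1+\frac{\mu+\mathsf P^\delta(\mathcal B)}{\mathsf P(\emptyset)}\Big)=\mathcal H+o(1).
$$

Lemma 1(b) now yields $\Gamma\le V(t)+2\varepsilon t+o(1)$. Letting $R\to\infty$ and then $\varepsilon\to0$ proves (8). The trivial bound on the propagator shows that $V(t)$ is finite.

**Step 4: long horizons.** Choose $t_0\ge1$ with $\eta\ge\beta/2$ on $[t_0,\infty)$. Let $\langle\cdot\rangle_\tau$ refer to a source whose timer (the time since its last event) starts at $\tau$, and let $N_0$ count its events in $(0,t_0]$. We claim that, for fixed $C$,

$$
\langle Y\mathbf 1\{N_0=0\}\rangle_\tau\ge e^{-o(t)}\langle Y\rangle,\qquad\langle C^{N_0}Y\rangle_\tau\le e^{o(t)}\langle Y\rangle.\tag{11}
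$$

Here $Y\ge0$ is any function of the events in $(t_0,t_0+t]$, the right sides refer to a stationary source, and $o(t)$ is uniform in $\tau$ and $Y$.

It suffices to compare the laws of the first event after $t_0$, say at $t_0+y$. By (H),

$$
\bar F(\tau+y)/\bar F(\tau)=e^{-\beta y+o(t)}\qquad\text{uniformly in }\tau\ge0,\ y\le t+t_0 .
$$

The stationary density $h\bar F(y)$ and the density on $\{N_0=0\}$ are therefore both $e^{-\beta y+o(t)}$ on $(0,t]$. Both give mass $e^{-\beta t+o(t)}$ to $\{y>t\}$.

For $N_0\ge1$, put $f_\tau=f(\tau+\cdot)/\bar F(\tau)$. On $(0,t_0]$, both $f$ and $f_\tau$ are at most $C's^{\kappa-1}$. The beta integral then bounds $\sum_{j\ge1}C^jf_\tau*f^{*(j-1)}(s)$ by $C''s^{\kappa-1}$. Also $f(t_0+y-s)\le C'(t_0-s)^{\kappa-1}\bar F(y)$. Integrating over the last event $s\le t_0$ bounds the weighted density of $y$ by a constant times $\bar F(y)$. This proves (11).

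Cut time into blocks of length $t_0+t$. In each block, condition on the past and apply (11) to every source. Using $\langle\|\Psi_m(t)\|\rangle\le C\|\langle\Psi_m(t)\rangle\|$, we obtain

$$
\tfrac1m\log\|\langle\Psi_m(t)\rangle\|_--o(t)\le(t+t_0)\lambda_m\le\tfrac1m\log\|\langle\Psi_m(t)\rangle\|+o(t),
$$

with $o(t)$ uniform in $m$. Let $m\to\infty$ using (8), and then let $t\to\infty$. ∎

### C. Proof of Theorem 2

**A general upper bound.** By mixing $\mathsf Q$ with a small amount of $\mathsf P_t$, we may restrict (2) to laws with $r_{\mathsf Q}$ bounded away from zero. For a function $\varphi$ bounded above and away from zero, Jensen's inequality gives

$$
-H(\mathsf Q|\mathsf P_t)\le\log G_t(\varphi)-\int_0^tr_{\mathsf Q}\log\varphi .\tag{12}
$$

Suppose that, for constants $a$ and $b>0$,

$$
\log G_t(\varphi)\le o(t)+\int_0^t(a+b\varphi)\quad\text{uniformly in }\varphi.\tag{13}
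$$

Choose $\varphi=r_{\mathsf Q}/b$ in (12). Since $g_0(r)+r\log b\le\rho(b)$, Theorem 1 gives

$$
\limsup_m\lambda_m\le a+\rho(b).\tag{14}
$$

This also holds without primitivity. Adding $\varepsilon X_0\operatorname{tr}(\cdot)$ to $\mathcal J$ makes the system primitive and cannot decrease $\lambda_m$, and we may then let $\varepsilon\to0$.

**A general lower bound.** For the laws in Theorem 2, $L(z)\to\infty$ as $z\downarrow-\beta$, so $\theta$ maps $(0,\infty)$ onto $(-\beta,\infty)$. For a number $\varphi>0$, put

$$
b=\theta'(\varphi),\qquad r=\varphi b,\qquad a=\theta(\varphi)-r,
$$

so that $\Theta(\varphi)=a+\rho(b)$. The tilted density $\varphi e^{-\theta s}f(s)$ has mean $1/r$, and $r=r(\varphi)$ increases continuously from $0$ to $\infty$.

Let $\mathsf Q$ be the stationary renewal law with this density. By (H), its survival function is at most $Ce^{-\theta s}\bar F(s)$, and hence $d\mathsf Q/d\mathsf P_t\le C\varphi^Ne^{-\theta t}$. Thus $H(\mathsf Q|\mathsf P_t)\le C+t(r\log\varphi-\theta)$, and

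$$
\lambda_\infty\ge g(r)-r\log\varphi+\theta(\varphi)=a+g_0(r)+r\log b.\tag{15}
$$

The right side is at most $\Theta(\varphi)$, with equality when $r=b\rho'(b)$.

**Proof of (a).** Put $K(s)=e^{\beta s}f(s)$ and $p(v)=1/L(v-\beta)$. For a gamma law, $p(v)=(v/\beta)^k$. For a sum of exponentials with rates $\beta_i$, we have $\beta=\min\beta_i$ and $p(v)=\prod_i(v+\beta_i-\beta)/\beta_i$, a polynomial with nonnegative coefficients.

In both cases $K$ is nondecreasing, and $K(s)$ and $e^{\beta s}\bar F(s)$ are at most $C(1+s)^2$. Also $\theta=p^{-1}-\beta$ is concave. Hence $b\rho'(b)$ is positive, continuous and nonincreasing in $\varphi$, and it meets $r(\varphi)$ somewhere. There (15) gives $\lambda_\infty\ge\Theta(\varphi)$. By (14), it remains to prove (13) for every tangent line of $\theta$.

Put $t_*=t+1$. We show that every smooth, positive, $t_*$-periodic function $\varphi$ satisfies

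$$
G_t(\varphi)\le C(1+t)^4e^{t_*\theta(\overline\varphi)},\tag{16}
$$

where an overline denotes the average over a period. To deduce (13), extend a bounded $\varphi$ by zero to $[0,t_*]$, approximate it boundedly almost everywhere, and use concavity of $\theta$.

For $v>0$, the operator

$$
\psi\mapsto\int_0^\infty K(\sigma)e^{-v\sigma}(\varphi\psi)(\cdot-\sigma)\,d\sigma
$$

is compact and strongly positive on continuous periodic functions. Its spectral radius is continuous in $v$ and lies between $\min\varphi/p(v)$ and $\max\varphi/p(v)$. It therefore equals one for some $v$. Krein–Rutman gives $y(s)=e^{vs}\psi(s)>0$, with $\psi$ periodic and $y(0)=1$, such that

$$
y(s)=\int_{-\infty}^sK(s-\sigma)\varphi(\sigma)y(\sigma)\,d\sigma.\tag{17}
$$

Since $K$ is nondecreasing, so is $y$. In Fourier series, (17) reads $p(d/ds)y=\varphi y$, and bootstrapping shows that $y$ is smooth.

Let $e^{-\beta s}y_0(s)$ be the density of an event at $s$ under $\mathsf P_t$, weighted by the product of $\varphi$ over earlier events. Then

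$$
y_0(s)=he^{\beta s}\bar F(s)+\int_0^sK(s-\sigma)\varphi(\sigma)y_0(\sigma)\,d\sigma.
$$

For $s\ge0$, the part of (17) coming from $\sigma<0$ is at least $y(0)=1$. Comparison gives $y_0\le C(1+t)^2y$ on $[0,t]$. Decomposing at the last event,

$$
G_t(\varphi)\le C(1+t)^4e^{-\beta t}\Big(1+\int_0^t\varphi y\Big).
$$

Moreover $K(1)\int_0^t\varphi y\le y(t_*)=e^{vt_*}$. So (16) follows once we show that $p(v)\le\overline\varphi$.

This compares a periodic growth rate with an averaged one. No such comparison holds for age-structured models in general [13]. We use the classical device, also used in [13], of averaging a logarithmic derivative. The periodic function $w=y'/y$ is nonnegative and has mean $v$, and

$$
y''/y=w'+w^2,\qquad y'''/y=w''+3ww'+w^3 .
$$

Hence $\overline{y^{(j)}/y}=\overline{w^j}\ge v^j$ for $j\le3$. This settles the case of polynomial $p$.

For noninteger $k\in(1,3)$, define

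$$
\chi(x)=\frac1{\Gamma(-k)}\Big(e^{-x}-\sum_{0\le j<k}\frac{(-x)^j}{j!}\Big).
$$

Repeated integration by parts gives $z^k=\int_0^\infty\chi(z\sigma)\sigma^{-1-k}d\sigma$ for $\operatorname{Re}z>0$, the identity behind Marchaud's fractional derivative. Apply it termwise to the Fourier series of $y$, divide by $y$, and average. With $W_\sigma(s)=\int_{s-\sigma}^sw\ge0$, we get

$$
\beta^k\overline\varphi=\frac1{\Gamma(-k)}\int_0^\infty\Big(\overline{e^{-W_\sigma}}-\sum_{0\le j<k}\frac{(-\sigma)^j}{j!}\overline{w^j}\Big)\frac{d\sigma}{\sigma^{1+k}}.
$$

The constant $\Gamma(-k)$ is positive for $1<k<2$ and negative for $2<k<3$. In both cases $\chi$ is convex on $[0,\infty)$. Since $\overline{W_\sigma}=\sigma v$ and $\overline{W_\sigma^2}\le\sigma^2\overline{w^2}$,

$$
\beta^k\overline\varphi\ge\int_0^\infty\overline{\chi(W_\sigma)}\frac{d\sigma}{\sigma^{1+k}}\ge\int_0^\infty\chi(\sigma v)\frac{d\sigma}{\sigma^{1+k}}=v^k .
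$$

This proves (a).

**Proof of (b).** Here $1/L$ is concave and increasing. For a mixture this holds because $1/L$ is a weighted harmonic mean of positive affine functions. Thus $\theta$ is convex.

Fix $\varphi_0$, with tangent coefficients $a_0,b_0$, and choose $\varphi$ so that $r(\varphi)=b_0\rho'(b_0)$. By (15) and the inequality $b_0\varphi-r\log\varphi\ge r-r\log(r/b_0)$,

$$
\lambda_\infty\ge g(r)-r\log\varphi+a_0+b_0\varphi\ge a_0+g_0(r)+r\log b_0=\Theta(\varphi_0).
$$

For the reverse inequality, it suffices to prove

$$
\log G_t(\varphi)\le\int_0^t\theta(\varphi(s))\,ds\tag{18}
$$

for $\varphi$ bounded above and away from zero. Indeed, choose $\varphi(s)$ in (12) so that $r(\varphi(s))=r_{\mathsf Q}(s)$. The objective in (2) is then at most the integral of the right side of (15), and so at most $t\sup\Theta$.

We use the standard energy estimate for reversible chains. If $f(s)=\sum_ip_i\beta_ie^{-\beta_is}$, then $G_t(\varphi)=\sum_ip_iz_i(t)$, where

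$$
z_i'=-\beta_iz_i+\varphi\sum_jp_j\beta_jz_j,\qquad z_i(0)=h/\beta_i.
$$

Put $\mathcal E=\sum p_i\beta_iz_i^2$, so that $\mathcal E(0)=h$. With $\theta=\theta(\varphi(s))$, Cauchy–Schwarz gives

$$
\Big(\sum p_i\beta_iz_i\Big)^2\le L(\theta)\sum p_i\beta_i(\beta_i+\theta)z_i^2,\qquad G_t(\varphi)^2\le\mathcal E(t)/h .
$$

The first inequality yields $\mathcal E'\le2\theta\mathcal E$, and the second then yields (18).

A gamma law with $k<1$ is a mixture of exponentials with rates at least $\beta$. Approximate the mixing law weakly by finitely supported laws on $[\beta,\infty)$. The densities, the means and the functions $\theta$ converge, so Fatou's lemma extends (18) to this case. ∎

### D. Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** If (4) holds, apply (14) with $a=-h$ and $b=h$.

Suppose that (4) fails for some $\varphi$. After increasing $\varphi$ slightly, we may assume that its values lie in $[\varphi_1,\varphi_2]$, with $0<\varphi_1<1<\varphi_2$. The strict inequality survives if we also require the final timer value to be at most some large $R$.

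For intervals with a density and finite mean, the law of the timer converges in total variation to its stationary law [14, Ch. VII]. The convergence is uniform over initial values in $[0,R]$, since the first event times are tight. Precede $\varphi$ by a long stretch on which it equals one. We obtain $t_*$ and $\xi>0$ such that

$$
\inf_{\tau\le R}\Big\langle\mathbf 1\{\text{timer at }t_*\le R\}\prod_i\varphi(t_i)\Big\rangle_\tau>\exp\Big(\xi+h\int_0^{t_*}(\varphi-1)\Big).\tag{19}
$$

Rapidly alternating step functions with values in $\{\varphi_1,\varphi_2\}$ approximate $\varphi$ in the weak-$*$ topology of $L^\infty$, and their tensor powers also converge weak-$*$. For each $N$, the densities of the $N$ event times form a compact subset of $L^1$ as $\tau$ ranges over $[0,R]$. The sum over $N$ converges uniformly. We may therefore assume in (19) that $\varphi$ is such a step function. Extend it periodically.

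Set $\nu=\xi/(4t_*)$ and

$$
J_1=\begin{pmatrix}\sqrt{\varphi_1}&0\\0&\sqrt{\varphi_2}\end{pmatrix},\qquad
A=\begin{pmatrix}\frac h2(1-\varphi_1)-\nu&\varepsilon\\ \varepsilon&\frac h2(1-\varphi_2)-\nu\end{pmatrix}.
$$

At $\varepsilon=0$, the eigenvalues of $\mathcal A+h(\mathcal J-I)$ are $-2\nu$ and $-2\nu-\frac h2(\sqrt{\varphi_1}-\sqrt{\varphi_2})^2$. Fix $\varepsilon>0$ small enough that $\Lambda(h)<0$. The system is primitive by Appendix A.

All factors acting on $\mathbf x$ have nonnegative entries, so following one route through the coordinates gives a lower bound. Start from $(1,1)^\top$ and stay in coordinate $i$ while $\varphi=\varphi_i$. At each jump of $\varphi$, change coordinate within an adjacent window of length $1/m$, on the side where $\varphi=\varphi_1$. With $N$ events in that window, its propagator is entrywise at least $\varphi_1^{N/2}e^A$, and $e^A$ has positive entries. For large $m$, after $j$ periods,

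$$
|\mathbf x|^2\ge c^j\exp\Big(-2\nu mjt_*-mh\int_0^{jt_*}(\varphi-1)\Big)\prod_{\text{all events}}\varphi(t_i),
$$

with $c$ independent of $m$. Apply (19) to every source in every period. This gives

$$
\lambda_m\ge\frac{\xi}{t_*}-2\nu+\frac{\log c}{mt_*},
$$

and hence $\lambda_\infty\ge\xi/(2t_*)>0$. ∎

**Proof of Corollary 1.** For the laws of Theorem 2(a), we proved (13) for every tangent line of $\theta$. The tangent at $1$, together with (14), shows that the Poisson model is conservative.

If $\beta<h$, then $G_t(0)=e^{-\beta t+o(t)}$ violates (4). This covers gamma laws with $k<1$, for which $\beta=kh$.

Finally, suppose that $f(t)=o(t^2)$, as for gamma laws with $k>3$ and for sums of four or more exponentials. The renewal density $\omega=\sum_{j\ge1}f^{*j}$ satisfies

$$
\omega(t)\le\sup_{(0,t]}f\,/\,\bar F(t)=o(t^2).
$$

Assume that (4) holds, and expand it at $\varphi=1+\varepsilon\psi$ to second order. For every bounded $\psi$ with compact support,

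$$
\iint\psi(s)\psi(s')\big(h-\omega(|s-s'|)\big)\,ds\,ds'\ge0 .
$$

Let $D_\delta$ be the convolution of $h-\omega(|\cdot|)$ with the triangular probability density on $[-\delta,\delta]$. It is a real positive definite function, so the triangle inequality in the associated Hilbert space gives

$$
D_\delta(0)-D_\delta(x)\le j^2\big(D_\delta(0)-D_\delta(x/j)\big)\qquad(j\ge1).
$$

Letting $\delta\to0$ gives $\omega(x)\le j^2\omega(x/j)$ for almost every $x>0$ and all $j$. Letting $j\to\infty$ gives $\omega=0$ almost everywhere, a contradiction. So (4) fails, and Theorem 3 applies. ∎
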